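\documentclass[11pt,oneside]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LN}{\mathcal{L}^{(N)}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Plat}{\mathcal{P}^{\mathrm{lat}}}
\newcommand{\PLP}{\mathcal{P}^{\mathrm{LP}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
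\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\begin{document}
\title{Sphere packing and the fraction of eigenmodes resolved by\\ local Hermitian discretizations of a differential operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\LL$ be a real, scalar, self-adjoint elliptic operator of second order with smooth coefficients on a compact $d$-dimensional manifold with smooth or empty boundary. We study how many of the lowest eigenmodes of $\LL$ can be reproduced, with vanishing relative residual, by a discretization with $N$ unknowns. The unknowns and the mass matrix are assumed to be exponentially localized at the scale $N^{-1/d}$, and the mass matrix to be nondegenerate on the lowest modes. The grid is otherwise arbitrary, and the stiffness matrix is any Hermitian matrix.

We prove that the resolved fraction of the first $N$ modes is at most the Cohn--Elkies bound for the density of sphere packings in $\R^d$. Conversely, every fraction below the best lattice packing density is reached by a finite difference scheme with $O(N\log^{3d}N)$ nonzero entries, with errors smaller than every power of $1/N$. The best fraction is therefore $1$ for $d=1$, lies in $[0.9068,0.9070]$ for $d=2$ and in $[0.7404,0.7798]$ for $d=3$, and equals the sphere packing density for $d=8,24$. In particular, within this class a suitable grid and an increasing order can resolve asymptotically all the modes in dimension one and in no other dimension. An example shows that exponential localization cannot be relaxed to stretched exponential localization.
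\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the eigenvalue problem
\begin{equation}\label{eq:model}
\begin{cases}
\LL u:=-w^{-1}\dv(w\nabla u)+qu=\lambda u & \text{in }\Omega,\\
\text{Dirichlet or Robin conditions} & \text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\Omega$ is a compact Riemannian manifold of dimension $d$, the boundary may be empty, and all the data are smooth. For $d=1$ this includes the regular Sturm--Liouville problems with smooth coefficients. A matrix method describes a function $u$ by a vector $Su\in\C^N$, for instance by its values on a grid, and replaces \eqref{eq:model} with
\begin{equation}\label{eq:algebraic}
K\mathbf{u}=\lambda M\mathbf{u},
\end{equation}
where $K$ and $M$ are the stiffness and the mass matrix.

Usually only the lower part of the spectrum of \eqref{eq:algebraic} is reliable. For standard methods of fixed order the reliable fraction tends to zero as $N\to\infty$, see \cite{Zhang}. For polynomial spectral methods it is $2/\pi$ on an interval \cite{WT}, and about $(2/\pi)^2$ is observed on a square \cite{Zhang}. The remaining modes still enter the error of boundary and initial value problems \cite{HER}.

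The theory of Generalized Locally Toeplitz sequences describes the whole discrete spectrum through a spectral symbol \cite{GS17,GSERSH}. Bianchi \cite{B19,B21} observed that a uniform relative approximation of all the eigenvalues forces the monotone rearrangement of this symbol to agree with Weyl's law. For a Sturm--Liouville model problem he found that the condition is met in the limit when the grid is produced by the Liouville transformation and the order of the method increases. He also indicated extensions of the analysis to higher dimensions, and asked for schemes of mesh-dependent order with a moderate cost.

Here we determine how much can be gained in any dimension from the choice of the grid and of the order. We look at eigenvalues and eigenfunctions together, since a test on the eigenvalues alone is passed even by the matrix $\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. We say that a fraction $\rho$ of the modes is \emph{resolved} if all but $o(N)$ of the first $\rho N$ eigenpairs of $\LL$ satisfy \eqref{eq:algebraic} with relative residual tending to zero.

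We allow every discretization in which $K$ is Hermitian, the unknowns and the entries of $M$ are exponentially localized at the scale $N^{-1/d}$, and $M$ is nondegenerate on the lowest modes (Definition \ref{def:local}). The matrix $K$ may be dense, so there is no restriction on the order. Our main result is that, for every problem \eqref{eq:model},
\begin{equation}\label{eq:main}
\Plat_d\ \le\ \sup\{\text{fractions resolved by such discretizations}\}\ \le\ \PLP_d .
\end{equation}
Here $\Plat_d$ is the largest density of a lattice packing of equal balls in $\R^d$, and $\PLP_d$ is the linear programming bound of Cohn and Elkies. The two constants coincide for $d=1,8,24$. For $d=2$ they differ by less than $2\cdot10^{-4}$, and they coincide according to the recent preprint \cite{OAI}. Thus about $9\%$ of the unknowns in the plane, and at least $22\%$ in space, cannot be turned into resolved low modes.

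The class contains symmetric finite difference and finite volume schemes of any order, compact schemes with a mass stencil of fixed size, and finite element or spline spaces of fixed degree with arbitrarily modified stiffness matrices. It does not contain Galerkin methods whose degree grows with $N$, nor collocation methods that are far from Hermitian.

The link between \emph{point sampling} and packings is known. Petersen and Middleton \cite{PM} showed that the best sampling lattices are dual to the best packing lattices, and our construction starts from this fact. Lower bounds for the number of nodes of designs and positive cubature rules were obtained by positivity arguments in \cite{Yudin,Stei}. The closest work that we know is by Huang \cite[Section 15]{Huang}, who relates asymptotically isometric point sampling of polynomial spaces to Euclidean packing and derives lower bounds from Cohn--Elkies functions. See also \cite{CCV} for optimal point configurations with a spectral gap.

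The upper bound in \eqref{eq:main} needs a different argument, because the unknowns need not be point values, $M$ need not be diagonal, and $S$ is not assumed to be close to an isometry. We show that a Hermitian matrix $K$ can be consistent only if the discrete inner product almost commutes with $\LL$. Exponential localization then allows an analytic continuation in the frequency, a mechanism familiar from the theory of Wannier functions (see \cite{CGLM} for the metallic case). As a result, two waves with distinct and sufficiently close frequencies are orthogonal for the discrete inner product \emph{even far outside the resolved band}. Finally, an inequality of Lov\'asz \cite{Lov} converts these orthogonality relations into a lower bound for $N$.

The material is arranged in this way.
\begin{itemize}
\item Section \ref{sec:model} recalls the properties of \eqref{eq:model} that we use.
\item Section \ref{sec:local} defines local discretizations, the resolved fraction and the packing constants.
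\item Section \ref{sec:torus} treats two examples on the flat torus. The second one shows that the upper bound in \eqref{eq:main} fails under stretched exponential localization.
\item Section \ref{sec:theory} proves the upper bound (Theorem \ref{thm:barrier}) and the lower bound (Theorem \ref{thm:scheme}). It also shows that in dimension one a scheme of our class resolves all the modes only if its nodes are distributed like the Liouville grid (Corollary \ref{cor:grid}).
\item Appendix \ref{app} constructs the grid used in Theorem \ref{thm:scheme}.
\end{itemize}

\subsection{Notation}
We write $B_R$ for the open ball of radius $R$ centered at $0\in\R^d$, and $|A|$ for the Lebesgue measure of $A\subset\R^d$. On $\Omega$, $B(x,r)$ is a geodesic ball, and $\vol$ or $dx$ is the Riemannian measure. The inner product and the norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Inner products and forms are linear in the first argument, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

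We set $e_\xi(y)=e^{i\xi\cdot y}$ and $\hat f(\xi)=(2\pi)^{-d/2}\int fe_{-\xi}$. The Schwartz space is $\Sch$, and $\Sch_O$ is the set of $f\in\Sch$ with $\hat f\in C_c^\infty(O)$. Constants denoted by $c$ are independent of $N$ and may change from line to line. The symbol $O(h^\infty)$ means $O(h^j)$ for every $j$, and $O(N^{-\infty})$ has the analogous meaning. The dependence on $N$ is usually omitted.

\section{The model equation}\label{sec:model}
Let $(\Omega,\mathfrak g)$ be a compact connected smooth Riemannian manifold with smooth or empty boundary, and let $w>0$ and $q$ be smooth and real. On each component of $\partial\Omega$ we impose either the Dirichlet condition or a Robin condition with a smooth real coefficient. Then $\LL$ is self-adjoint in $L^2(\Omega,w\,dx)$. Every elliptic operator $-W^{-1}\dv(P\nabla\,\cdot)+q$ with smooth real symmetric coefficients on a smooth bounded domain has this form, with $\mathfrak g=WP^{-1}$.

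Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues, fix orthonormal eigenfunctions $\psi_k$, and put
\[
E_n=\mathrm{span}\{\psi_1,\dots,\psi_n\}.
\]
The substitution $u\mapsto w^{1/2}u$ leads to a problem of the same type with $w\equiv1$, and the addition of a constant to $q$ shifts the spectrum. Neither operation affects our statements, so in the general proofs we assume $w\equiv1$ and $\lambda_1\ge1$.

Weyl's law reads
\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k\le h^{-2}\}\sim(2\pi)^{-d}|B_1|\vol(\Omega)\,h^{-d}\qquad\text{as }h\to0 .
\end{equation}
For $0<h\le1$ let $\|u\|_{j,h}=\sum_{i\le j}h^i\|\nabla^iu\|$. Elliptic regularity gives
\begin{equation}\label{eq:elliptic}
\|u\|_{2j,h}\le c_j\big(\|(h^2\LL)^ju\|+\|u\|\big),\qquad u\in\mathrm{dom}(\LL^j).
\end{equation}
By the Sobolev inequality at the scale $h$, it follows that
\begin{equation}\label{eq:bernstein}
\|\nabla^ju\|_\infty\le c_jh^{-j-d/2}\|u\|\qquad\text{for }u\in E(h):=\mathrm{span}\{\psi_k:\lambda_k\le h^{-2}\}.
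\end{equation}

We also need a standard consequence of the finite speed of propagation, see \cite{CGT}. Embed $\Omega$ in a closed manifold $\tilde\Omega$ of the same dimension and extend $\mathfrak g$ and $q$ smoothly. This gives an operator $\tilde\LL$, and after a further shift we may assume $\tilde\LL\ge1$.

\begin{lemma}\label{lem:speed}
Let $F\in C_c^\infty(\R)$, $T\ge1$, and let $F_h$, $\tilde F_h$ be the kernels of $F(h^2\LL)$, $F(h^2\tilde\LL)$. For $x,z\in\Omega$, the quantities
\[
F_h(x,z)\ \text{ if }\dist(x,z)>Th,\qquad F_h(x,z)-\tilde F_h(x,z)\ \text{ if }\dist(x,\partial\Omega)>Th
\]
are bounded in modulus by $c_jh^{-d}T^{-j}$ for every $j$. If $F$ is in the Gevrey class of order $2$, they are bounded by $ch^{-d}e^{-\sqrt T/c}$.
\end{lemma}
\begin{proof}
Cut off the Fourier transform of the even function $F(\tau^2)$ smoothly, so that $F(\tau^2)=F_1(\tau)+F_2(\tau)$ with $F_1$ even and $\supp\hat F_1\subset[-T,T]$. Then $\sup_\tau(1+|\tau|)^{d+1}|F_2(\tau)|$ is $O(T^{-j})$, and it is $O(e^{-\sqrt T/c})$ in the Gevrey case. The operator $F_1(h\sqrt\LL)$ is a superposition of $\cos(t\sqrt\LL)$ with $|t|\le Th$, and likewise for $\tilde\LL$. By the finite speed of propagation, $F_1$ contributes to neither quantity. By \eqref{eq:bernstein} we have $\sum_{\lambda_k\le\Lambda}|\psi_k(x)|^2\le c\Lambda^{d/2}$, and the same holds on $\tilde\Omega$. A dyadic summation bounds the contribution of $F_2$.
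\end{proof}

\section{Local discretizations and packing constants}\label{sec:local}
\subsection{Local discretizations}
A \emph{Hermitian discretization} consists, for each $N$ in an infinite subset of $\N$, of
\begin{itemize}
\item nodes $x_1,\dots,x_N\in\Omega$, not necessarily distinct;
\item linear functionals $\ell_1,\dots,\ell_N$ on $C^\infty(\Omega)$, the unknowns;
\item Hermitian $N\times N$ matrices $M$ and $K$, with $M$ positive definite.
\end{itemize}
We put
\[
Su=(\ell_i(u))_{i=1}^N,\qquad \langle\mathbf u,\mathbf v\rangle_M=\mathbf v^*M\mathbf u,\qquad \LN=M^{-1}K .
\]
Thus $\LN$ is self-adjoint for $\langle\cdot,\cdot\rangle_M$.

\begin{definition}[Local discretization]\label{def:local}
Let $h=N^{-1/d}$. A Hermitian discretization is \emph{local} if there are $a,c,\delta>0$ and an integer $s\ge0$, independent of $N$, such that, with
\[
[u](x)=\sup_{z\in\Omega}e^{-a\dist(x,z)/h}\sum_{j\le s}h^j|\nabla^ju(z)|,\qquad
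\mu_i=\sum_{j}|M_{ij}|\,e^{a\dist(x_i,x_j)/h},
\]
the following conditions hold:
\begin{enumerate}[(L1)]
\item $|\ell_i(u)|\le c\,[u](x_i)$ for every $i$ and every $u\in C^\infty(\Omega)$;
\item $\sum_{i:\,x_i\in B(x,h)}\mu_i\le ch^d$ for every $x\in\Omega$;
\item $\|u\|\le c\|Su\|_M$ for every $u\in E_{\lfloor\delta N\rfloor}$.
\end{enumerate}
\end{definition}

No condition involves $K$. Condition (L1) holds for point values, for derivatives multiplied by the corresponding power of $h$, and for averages over cells of diameter $O(h)$. Condition (L2) holds for consistent and lumped mass matrices of fixed degree on quasi-uniform meshes. For diagonal $M$ it only bounds the total weight in a ball of radius $h$, so the nodes may cluster. Condition (L3) is a nondegeneracy requirement, and $\delta$ may be as small as one likes. All three conditions remain valid, with other values of $a$ and $c$, when $h$ is replaced by a comparable quantity.

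\begin{definition}[Resolved fraction]\label{def:fraction}
The \emph{residual} of the $k$-th mode is
\[
\mathbf r_k=\LN S\psi_k-\lambda_kS\psi_k .
\]
The discretization \emph{resolves} the fraction $\rho\in[0,1]$ if, for every $\epsilon>0$,
\[
\#\{k\le\rho N:\ \|\mathbf r_k\|_M\ge\epsilon\lambda_k\}=o(N).
\]
The supremum of these $\rho$ is its \emph{resolved fraction}.
\end{definition}

This is a weak requirement. It asks for no rate, it tolerates $o(N)$ outliers, and it is insensitive to the mixing of modes with nearly equal eigenvalues.

For $I\subset\{1,\dots,N\}$, let $S_Iu$ be obtained from $Su$ by setting to zero the entries outside $I$.

\begin{lemma}\label{lem:form}
Assume (L1) and (L2), and let $U_I=\bigcup_{i\in I}B(x_i,h)$. Then, for $u,v\in C^\infty(\Omega)$,
\begin{equation}\label{eq:form}
|\langle S_Iu,S_Iv\rangle_M|\le c\int_{U_I}[u][v]\,dx,\qquad \|Su\|_M\le c\|u\|_{s+d,h}.
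\end{equation}
\end{lemma}
\begin{proof}
By definition, $[u](z)\le e^{a\dist(x,z)/h}[u](x)$. Hence
\[
|\langle S_Iu,S_Iv\rangle_M|\le c\sum_{i\in I}\mu_i\,[u](x_i)[v](x_i)\le ch^{-d}\sum_{i\in I}\mu_i\int_{B(x_i,h)}[u][v]\,dx,
\]
and (L2) gives the first bound. The Sobolev inequality at the scale $h$ gives
\[
[u](x)^2\le ch^{-d}\int_\Omega e^{-2a\dist(x,z)/h}\sum_{j\le s+d}h^{2j}|\nabla^ju(z)|^2\,dz .
\]
Integration in $x$ yields the second bound.
\end{proof}

\subsection{The packing constants}\label{ssec:packing}
Let $|\Gamma|$ denote the covolume of a lattice $\Gamma\subset\R^d$.

\begin{definition}[Packing constants]
The constant $\Plat_d$ is the maximum of $|B_1|/|\Gamma|$ over the lattices whose nonzero vectors have length at least $2$. A continuous, integrable, positive definite function $\Theta:\R^d\to\R$ is \emph{admissible} if $\int\Theta>0$ and $\Theta(\xi)\le0$ for $|\xi|\ge2$. We set
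\[
\PLP_d=\inf\Big\{|B_1|\,\Theta(0)\Big/\!\int\Theta\ :\ \Theta\text{ admissible}\Big\}.
\]
\end{definition}

The constant $\PLP_d$ bounds the density of all sphere packings \cite{CE,Gorb}. It is at most $j_{d/2}^{\,d}/(4^d((d/2)!)^2)$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$ \cite[Section 6]{CE}. This quantity is smaller than $1$ for every $d\ge2$ and decays exponentially in $d$. Moreover, the following values are known.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & $\Plat_d$ & $\PLP_d$ & source\\
\hline
$1$ & $1$ & $1$ & \cite{CE}\\
$2$ & $\pi/\sqrt{12}=0.9068\ldots$ & $\le0.9070$ & \cite{CE}\\
$3$ & $\pi/\sqrt{18}=0.7404\ldots$ & $\le0.7798$ & \cite{CE}\\
$8$ & $\pi^4/384$ & $\pi^4/384$ & \cite{Via}\\
$24$ & $\pi^{12}/12!$ & $\pi^{12}/12!$ & \cite{CKMRV}\\
\hline
\end{tabular}
\end{center}
The computer-assisted preprint \cite{OAI} gives $\PLP_2=\pi/\sqrt{12}$. None of our proofs depends on it.

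\section{Application to the flat torus}\label{sec:torus}
In this section $\Omega=\R^d/2\pi\Z^d$ and $\LL=-\Delta$. The eigenfunctions are the normalized waves $e_k$, $k\in\Z^d$, so the lowest modes fill a ball in frequency space.

\subsection{Central finite differences of increasing order}
Take the Cartesian grid with step $t=2\pi/p$, point values as unknowns, $M=t^dI$, and the $(2\eta+1)$-point central formula in each direction. Then $Se_k$ is an eigenvector of $\LN$ with eigenvalue $t^{-2}\sum_jf_\eta(tk_j)$, where $f_\eta$ is $2\pi$-periodic and $f_\eta(\theta)\to\theta^2$ uniformly on $[-\pi,\pi]$ as $\eta\to\infty$, see \cite{B19}.

Let $\eta\to\infty$ together with $p$. Inside the cube $\max_j|k_j|\le p/2$ the eigenvalue error is $o(p^2)$. If $\max_j|k_j|\ge(1+\epsilon)p/2$, it is at least of order $\epsilon p^2$. The lowest modes are therefore resolved exactly as long as their ball fits in the cube, and the resolved fraction is
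\[
2^{-d}|B_1|=1,\ \frac\pi4,\ \frac\pi6\qquad\text{for }d=1,2,3 .
\]
This is the density of the cubic packing.

\subsection{Unknowns with slower decay}
The next example uses the frame construction of \cite{DGM}.

\begin{proposition}\label{prop:sharp}
Let $0<\gamma<1$ and $0<\rho<1$. In the definition of $[u]$, replace $e^{-a\dist(x,z)/h}$ with $e^{-a(\dist(x,z)/h)^\gamma}$. Then there is a Hermitian discretization of $-\Delta$ on the torus which satisfies (L1)--(L3) and has $\mathbf r_k=0$ for all $k\le\rho N$.
\end{proposition}
\begin{proof}
Fix $0<\epsilon<1$ and $T>0$. Let $\beta$ be a real function in the Gevrey class of order $1/\gamma$, supported in the open centered cube of side $1+\epsilon$, with $\sum_{j\in\Z^d}\beta(\xi-j)^2=1$. Let $J=\{j\in\Z^d:|j|\le T+\sqrt d\}$. For $p\in\N$ put $b=p/(1+\epsilon)$ and
\[
\ell_{j,z}(u)=\big(\beta(-i\nabla/b-j)u\big)(z),\qquad j\in J,\quad z\in(2\pi/p)\Z^d/2\pi\Z^d .
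\]
The node of $\ell_{j,z}$ is $z$, we have $N=p^d\#J$, and we take $M=(2\pi/p)^dI$. The convolution kernel of each multiplier is bounded by $cp^de^{-(p\dist(x,0))^\gamma/c}$. This gives the modified (L1), and (L2) is clear.

The frequencies kept by one multiplier are distinct modulo $p$. By the discrete Parseval identity, $S$ is therefore an isometry on $E=\mathrm{span}\{e_k:|k|\le Tb\}$. Let $S_0$ be its restriction to $E$, and let $\LN=S_0\LL S_0^*+(Tb)^2(I-S_0S_0^*)$. Then all the modes in $E$ have zero residual, and (L3) holds. Finally, $\dim E/N$ tends to $|B_T|/((1+\epsilon)^d\#J)$, which exceeds $\rho$ for $\epsilon$ small and $T$ large.
\end{proof}

\section{Theoretical results}\label{sec:theory}
\subsection{Local forms which commute with the Laplacian on a band}
We first study the forms that arise when the discrete inner product is magnified around a point. For $k\in\Z^d$, let $|f|_k$ be the $C^s$ norm of $f$ on $k+[0,1]^d$.

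\begin{proposition}\label{prop:rigidity}
Let $\GG$ be a positive semidefinite sesquilinear form on $\Sch$ such that
\begin{enumerate}[(i)]
\item $|\GG(f,g)|\le c\sum_{k,l\in\Z^d}e^{-b|k-l|}|f|_k|g|_l$ for some $b>0$ and all $f,g\in\Sch$;
\item $\GG(\Delta f,g)=\GG(f,\Delta g)$ for all $f,g\in\Sch_{B_1}$;
\item $\GG(f_0,f_0)>0$ for some $f_0\in\Sch_{B_1}$.
\end{enumerate}
Then there is a real analytic function $\omega\ge0$ on $\R^d$, positive almost everywhere, such that
\begin{equation}\label{eq:multiplier}
\GG(f,g)=\int_{\R^d}\omega\,\hat f\,\overline{\hat g}\,d\xi
\end{equation}
whenever $f,g\in\Sch_{\R^d}$ and $\supp\hat f-\supp\hat g\subset B_2$.
\end{proposition}

Note that (ii) concerns only the unit ball, while \eqref{eq:multiplier} holds at arbitrarily high frequencies.

\begin{proof}
Let $\chi_l=\chi(\cdot-l)$, $l\in\Z^d$, be a partition of unity with $\chi\in C_c^\infty(\R^d)$. By (i), the series $\GG(f,e_\xi):=\sum_l\GG(f,\chi_le_\xi)$ converges locally uniformly in $\xi\in\R^d$, and
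\begin{equation}\label{eq:bounded}
|\GG(f,e_\xi)|\le c(1+|\xi|)^s\sum_k|f|_k .
\end{equation}
Fourier inversion gives, for $f\in\Sch$ and $g\in\Sch_{\R^d}$,
\begin{equation}\label{eq:inversion}
\GG(f,g)=(2\pi)^{-d/2}\int\overline{\hat g(\xi)}\,\GG(f,e_\xi)\,d\xi .
\end{equation}

For $u\in\Sch$ define
\[
\sigma_\xi(u)=\GG(e_\xi u,e_\xi)=\sum_{k,l}\GG(\chi_ke_\xi u,\chi_le_{\bar\xi}).
\]
Each term of the series is an entire function of $\xi\in\C^d$. For bounded $\xi$ it is at most
\[
c\,e^{-(b-|\mathrm{Im}\,\xi|)|k-l|}\,\|\chi_ku\|_{C^s},
\]
because $|e_\xi|$ near $k$ is comparable to $e^{-k\cdot\mathrm{Im}\,\xi}$ and $|e_{\bar\xi}|$ near $l$ is comparable to $e^{l\cdot\mathrm{Im}\,\xi}$. The series is thus holomorphic for $|\mathrm{Im}\,\xi|<b$, and $\xi\mapsto\sigma_\xi(u)$ is real analytic on $\R^d$.

By (ii) and \eqref{eq:inversion}, we have $\GG((\Delta+|\xi|^2)f,e_\xi)=0$ for $f\in\Sch_{B_1}$ and $|\xi|<1$. Dividing by the symbol of $\Delta+|\xi|^2$, we obtain
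\begin{equation}\label{eq:vanish}
\sigma_\xi(u)=0\quad\text{if }|\xi|<1\text{ and }\hat u\in C_c^\infty\big(\{\zeta:|\xi+\zeta|<1,\ |\xi+\zeta|\ne|\xi|\}\big).
\end{equation}
Let $0<|\zeta_0|<2$, and put $\xi_0=-t\zeta_0$ with $t$ slightly smaller than $1/2$. Then $|\xi_0|<|\xi_0+\zeta_0|<1$. Hence there is a neighborhood $O$ of $\zeta_0$ such that \eqref{eq:vanish} applies to every $u\in\Sch_O$ and every $\xi$ near $\xi_0$. By analyticity, $\sigma_\xi(u)=0$ for these $u$ and for \emph{every} $\xi\in\R^d$. A partition of unity extends this to all $u\in\Sch_{B_2\setminus\{0\}}$.

Fix $\xi\in\R^d$. The distribution $\hat u\mapsto\sigma_\xi(u)$ on $B_2$ is supported at the origin. So there is a polynomial $P_\xi$ with $\sigma_\xi(u)=\int P_\xi u$ for $u\in\Sch_{B_2}$. Choose $u_0\in\Sch_{B_2}$ with $\int u_0=1$. The polynomial $z\mapsto\sigma_\xi(u_0(\cdot-z))$ has the same leading part as $P_\xi$, and it is bounded by \eqref{eq:bounded}. Therefore $P_\xi$ is a constant, namely $\omega(\xi):=\sigma_\xi(u_0)$, and $\omega$ is real analytic.

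If $\supp\hat f-\xi\subset B_2$, we get $\GG(f,e_\xi)=\sigma_\xi(e_{-\xi}f)=(2\pi)^{d/2}\omega(\xi)\hat f(\xi)$. Now \eqref{eq:inversion} gives \eqref{eq:multiplier}. Since $\GG$ is positive semidefinite, $\omega\ge0$. By (iii), $\omega$ does not vanish identically, so its zero set has measure zero.
\end{proof}

The orthogonality contained in \eqref{eq:multiplier} will be used through the next lemma. It is the argument by which Lov\'asz \cite{Lov} bounds the dimension of an orthonormal representation of a graph, written for projections.

\begin{lemma}\label{lem:lovasz}
Let $P_\alpha$, $\alpha\in A$, be finitely many orthogonal projections of rank $p$ in a Hilbert space of dimension $\nu$. For any points $\xi_\alpha\in\R^d$ and any real positive definite function $\Theta$,
\[
\sum_{\alpha,\beta}\Theta(\xi_\alpha-\xi_\beta)\tr(P_\alpha P_\beta)\ \ge\ \frac{p^2}{\nu}\sum_{\alpha,\beta}\Theta(\xi_\alpha-\xi_\beta).
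\]
\end{lemma}
\begin{proof}
The numbers $\tr(P_\alpha P_\beta)-p^2/\nu$ form the Gram matrix of the operators $P_\alpha-(p/\nu)I$. The trace of the product of two positive semidefinite matrices is nonnegative.
\end{proof}

\subsection{A necessary condition for resolving the modes}
Fix a local discretization and $0<\rho\le1$. In this subsection
\[
n=\lfloor\rho N\rfloor,\qquad h=\lambda_n^{-1/2}.
\]
By \eqref{eq:weyl}, $h$ is comparable to $N^{-1/d}$, so we may use this $h$ in (L1), (L2) and Lemma \ref{lem:form}. Let $\Pi_m$ be the orthogonal projection onto $E_m$. Define operators $G$ and $Z$ on $E_n$ by
\[
(Gu,v)=\langle Su,Sv\rangle_M,\qquad Z=h^2(G\LL-\LL G).
\]
By \eqref{eq:elliptic} and \eqref{eq:form}, the norms of $S|_{E_n}$, $G$ and $Z$ are bounded independently of $N$.

Let $\Omega'$ be a compact subset of $\Omega\setminus\partial\Omega$. We identify the tangent spaces with $\R^d$ through a Borel orthonormal frame. Choose $r_0>0$ such that, for $x\in\Omega'$, the map $\exp_x$ is a diffeomorphism on $B_{2r_0}$ and changes distances by a factor of at most $2$. Let $\kappa\in C_c^\infty(B_{r_0})$ equal $1$ near $0$. For $f\in\Sch$ put
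\[
(T_xf)(\exp_x(hy))=h^{-d/2}\kappa(hy)f(y),
\]
and extend $T_xf$ by zero to $\Omega$.

\begin{lemma}\label{lem:transplant}
The following statements hold uniformly in $x\in\Omega'$, as $N\to\infty$.
\begin{enumerate}[(a)]
\item The forms $\langle ST_xf,ST_xg\rangle_M$ satisfy (i) of Proposition \ref{prop:rigidity} with fixed $b$ and $c$.
\item For $f\in\Sch$ and all $j,l$, we have $\|T_xf\|\to\|f\|$ and $\|(h^2\LL)^lT_xf-T_x(-\Delta)^lf\|_{j,h}\to0$.
\item If $f\in\Sch_{B_r}$ and $m=m(N)$ satisfies $h^2\lambda_m\ge r^2$, then $\|(I-\Pi_m)T_xf\|_{j,h}\to0$ for all $j$.
\item For $f\in\Sch$ and $u\in L^2(\Omega)$, we have $\int_{\Omega'}|(T_xf,u)|^2dx\le c_fh^d\|u\|^2$.
\item Let $f\in\Sch$, $0<\epsilon<1$, $1\le R\le r_0/h$ and $I=\{i:\dist(x_i,x)\ge Rh\}$. For $|z|\le(1-\epsilon)R$ and all $j$, we have $\|S_IT_x(f(\cdot-z))\|_M\le c_{f,\epsilon,j}R^{-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
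(a) Put $p_k=\exp_x(hk)$ for $k\in\Z^d\cap B_{2r_0/h}$. Then
\[
[T_xf](x')\le ch^{-d/2}\sum_ke^{-a\dist(x',p_k)/h}|f|_k .
\]
Moreover,
\[
\int_\Omega e^{-a(\dist(x',p_k)+\dist(x',p_l))/h}dx'\le ch^de^{-a\dist(p_k,p_l)/(2h)}\le ch^de^{-a|k-l|/4},
\]
and the claim follows from \eqref{eq:form}.

(b) In the variable $y$, the coefficients of $h^2\LL$ differ from those of $-\Delta$ by $O(h(1+|y|))$, together with all their derivatives. The same is true of $\kappa(hy)$ and of the volume density, compared with $1$. Since $f\in\Sch$, the claim follows.

(c) Let $r_1<r$ be such that $\supp\hat f\subset B_{r_1}$. On the range of $I-\Pi_m$ we have $h^2\LL\ge r^2$. For $l\ge j$, part (b) gives
\[
\|(h^2\LL)^j(I-\Pi_m)T_xf\|\le r^{2j-2l}\|(h^2\LL)^lT_xf\|\le r^{2j}(r_1/r)^{2l}\|f\|+o(1).
\]
Since $l$ is arbitrary, the left side tends to zero. Now apply \eqref{eq:elliptic}.

(d) This is the Schur test for the bound $|T_xf(x')|\le c_fh^{-d/2}(1+\dist(x,x')/h)^{-d-1}$.

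(e) Put $p=\exp_x(hz)$. The rapid decay of $f$ gives
\[
[T_x(f(\cdot-z))](x')\le c_{f,l}\,h^{-d/2}(1+\dist(x',p)/h)^{-l}
\]
for every $l$. On $U_I$ we have $\dist(x',p)\ge(\epsilon R-1)h$, and \eqref{eq:form} completes the proof.
\end{proof}

\begin{proposition}\label{prop:density}
Suppose that $\|Z\|_{\HS}^2=o(N)$ along a sequence of values of $N$. Then, along this sequence and for every open set $U\subset\Omega$,
\[
\liminf\frac{\#\{i:x_i\in U\}}{N}\ \ge\ \frac{\rho}{\PLP_d}\,\frac{\vol(U)}{\vol(\Omega)} .
\]
In particular, $\rho\le\PLP_d$.
\end{proposition}
\begin{proof}
Put $D=(2\pi)^{-d}|B_1|/\PLP_d$. By \eqref{eq:weyl}, the claim is $\liminf h^d\#\{i:x_i\in U\}\ge D\vol(U)$. Suppose instead that, along a subsequence,
\[
h^d\#\{i:x_i\in U\}\le D_0\vol(U),\qquad 0<D_0<D_1<D .
\]
We pass to further subsequences without changing the notation.

\medskip\noindent\emph{Step 1: the base points.}
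Choose a compact set $\Omega'\subset U\setminus\partial\Omega$ with $\vol(\Omega')>(D_0/D_1)\vol(U)$. By Lemma \ref{lem:transplant}(d), for every $f\in\Sch$,
\[
\int_{\Omega'}\|Z\Pi_nT_xf\|^2dx=\sum_{k\le n}\int_{\Omega'}|(T_xf,Z^*\psi_k)|^2dx\le c_fh^d\|Z\|_{\HS}^2\to0 .
\]
Let $\mathcal F$ be a countable subset of $\Sch_{B_1}$, dense for the topology of $\Sch$. A diagonal argument and Egorov's theorem give a subsequence and a set $\Omega''\subset\Omega'$ with $\vol(\Omega'')>(D_0/D_1)\vol(U)$, such that
\begin{equation}\label{eq:egorov}
\sup_{x\in\Omega''}\|Z\Pi_nT_xf\|\to0\qquad\text{for every }f\in\mathcal F .
\end{equation}

Let $\nu(x,R)=\#\{i:\dist(x_i,x)<Rh\}$. For fixed $R$ we have
\[
\int_{\Omega''}\nu(x,R)\,dx\le(1+o(1))\,D_0\vol(U)\,|B_R| .
\]
By Markov's inequality, the set of $x\in\Omega''$ with $\nu(x,R)\le D_1|B_R|$ has measure at least $\delta_0-o(1)$, where $\delta_0=\vol(\Omega'')-(D_0/D_1)\vol(U)>0$.

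To each $x\in\Omega''$ associate the sequence in $\{0,1\}^\N$ whose $R$-th term is $1$ exactly when $\nu(x,R)\le D_1|B_R|$. Along a subsequence, the images of the measure $dx$ converge weakly to a measure $\mathfrak m$ on this compact space. Cylinders are open and closed, so the $R$-th term equals $1$ on a set of $\mathfrak m$-measure at least $\delta_0$. By the reverse Fatou lemma, the support of $\mathfrak m$ contains a sequence with infinitely many terms equal to $1$. Every cylinder around this sequence meets the image of $\Omega''$ for large $N$. Hence there are points $x^{(N)}\in\Omega''$ and an infinite set $\mathcal R\subset\N$ such that
\begin{equation}\label{eq:few}
\text{for each }R\in\mathcal R,\qquad\nu(x^{(N)},R)\le D_1|B_R|\quad\text{for all large }N .
\end{equation}
From now on $T=T_{x^{(N)}}$.

\medskip\noindent\emph{Step 2: the limit form.}
By Lemma \ref{lem:transplant}(a) and the separability of $\Sch$, along a subsequence the limit
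\[
\GG(f,g)=\lim\langle STf,STg\rangle_M
\]
exists for all $f,g\in\Sch$. It is positive semidefinite and satisfies (i) of Proposition \ref{prop:rigidity}.

Let $f\in\mathcal F$ and $g\in\Sch_{B_1}$, and put $u=\Pi_nTf$, $v=\Pi_nTg$. By Lemma \ref{lem:transplant}(b),(c) and \eqref{eq:form},
\[
(Zu,v)=\langle Sh^2\LL u,Sv\rangle_M-\langle Su,Sh^2\LL v\rangle_M\to\GG(-\Delta f,g)-\GG(f,-\Delta g).
\]
The left side tends to zero by \eqref{eq:egorov}, and (ii) follows by density.

Choose $0<r<1$ with $h^2\lambda_{\lfloor\delta N\rfloor}\ge r^2$ for large $N$, and let $0\ne f_0\in\Sch_{B_r}$. By Lemma \ref{lem:transplant}(b),(c), \eqref{eq:form} and (L3), we have $\|f_0\|^2\le c\,\GG(f_0,f_0)$. So (iii) holds as well, and \eqref{eq:multiplier} is valid for some $\omega$.

\medskip\noindent\emph{Step 3: almost orthogonal subspaces.}
Fix $0<\epsilon<1$, $\Lambda>0$ and a small $\sigma>0$ with $2-\sqrt d\,\sigma\ge2/(1+\epsilon)$. The open set $O=\{\xi\in B_\Lambda:\omega(\xi)>0\}$ has measure $|B_\Lambda|$. Put $\xi_\alpha=\sigma\alpha$, and let $A$ be the set of $\alpha\in\Z^d$ such that the closed cube $\xi_\alpha+[-\sigma/2,\sigma/2]^d$ lies in $O$. On the union of these cubes, $\omega\ge\omega_0$ for some $\omega_0>0$.

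Let $\tau=2\pi/((1-\epsilon)\sigma)$. Choose $\phi$ with $\hat\phi\in C_c^\infty((-\sigma/2,\sigma/2)^d)$ and $\|\phi\|=1$, such that $\sum_{k\in\Z^d}|\hat\phi(\xi+(1-\epsilon)\sigma k)|^2$ is constant. The translates of $\phi$ by $\tau\Z^d$ are then orthonormal. For $R\in\mathcal R$ define
\[
f_{\alpha,z}=(e_{\xi_\alpha}\phi)(\cdot-z),\qquad\alpha\in A,\quad z\in\tau\Z^d\cap B_{(1-\epsilon)R}.
\]
The number $p$ of the points $z$ satisfies
\begin{equation}\label{eq:p}
p/|B_R|\to(1-\epsilon)^{2d}(\sigma/2\pi)^d\qquad\text{as }R\to\infty .
\end{equation}
Call $\alpha$ and $\beta$ \emph{close} if $0<|\xi_\alpha-\xi_\beta|<2/(1+\epsilon)$. By \eqref{eq:multiplier},
\begin{equation}\label{eq:gram}
\big[\GG(f_{\alpha,z},f_{\alpha,z'})\big]_{z,z'}\ge\omega_0I,\qquad
\GG(f_{\alpha,z},f_{\beta,z'})=0\quad\text{if $\alpha,\beta$ are close}.
\end{equation}

Given $R\in\mathcal R$, take $N$ so large that $Rh\le r_0$, the inequality in \eqref{eq:few} holds, and $\langle STf,STg\rangle_M$ is within $e^{-R}$ of $\GG(f,g)$ for all $f,g$ among the $f_{\alpha,z}$. Let
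\[
J=\{i:\dist(x_i,x^{(N)})<Rh\},\qquad\mathbf t_{\alpha,z}=S_JTf_{\alpha,z}.
\]
These vectors lie in a subspace $H$ of $(\C^N,\langle\cdot,\cdot\rangle_M)$ of dimension $\nu=\#J\le D_1|B_R|$. By Lemma \ref{lem:transplant}(a),(e),
\[
\langle\mathbf t_{\alpha,z},\mathbf t_{\beta,z'}\rangle_M=\GG(f_{\alpha,z},f_{\beta,z'})+O(R^{-\infty}),
\]
uniformly in all the indices. Let $P_\alpha$ be the orthogonal projection of $H$ onto the span of the vectors $\mathbf t_{\alpha,z}$. Since $p=O(R^d)$, \eqref{eq:gram} shows that for large $R$ their Gram matrix is at least $(\omega_0/2)I$. Hence $P_\alpha$ has rank $p$, and for close $\alpha,\beta$
\[
\tr(P_\alpha P_\beta)\le(2/\omega_0)^2\sum_{z,z'}|\langle\mathbf t_{\alpha,z},\mathbf t_{\beta,z'}\rangle_M|^2=O(R^{-\infty}).
\]

\medskip\noindent\emph{Step 4: the packing inequality.}
Let $\Theta$ be admissible and put $\Theta_\epsilon(\xi)=\Theta((1+\epsilon)\xi)$. If $\alpha\ne\beta$ are not close, then $\Theta_\epsilon(\xi_\alpha-\xi_\beta)\le0$, while $\tr(P_\alpha P_\beta)\ge0$. Lemma \ref{lem:lovasz} therefore gives
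\[
\frac{p^2}{\nu}\sum_{\alpha,\beta\in A}\Theta_\epsilon(\xi_\alpha-\xi_\beta)\le\Theta(0)\,p\,\#A+O(R^{-\infty}).
\]
Let $R\to\infty$ in $\mathcal R$. From \eqref{eq:p} and $\nu\le D_1|B_R|$ we obtain
\[
D_1\ge\frac{(1-\epsilon)^{2d}}{(2\pi)^d\,\Theta(0)}\cdot\frac{\sigma^{2d}\sum_{\alpha,\beta\in A}\Theta_\epsilon(\xi_\alpha-\xi_\beta)}{\sigma^d\,\#A}.
\]
As $\sigma\to0$ the cubes exhaust $O$, so the last quotient tends to
\[
\frac1{|B_\Lambda|}\iint_{B_\Lambda\times B_\Lambda}\Theta_\epsilon(\xi-\xi')\,d\xi\,d\xi' .
\]
This tends to $\int\Theta_\epsilon$ as $\Lambda\to\infty$. Letting $\epsilon\to0$, we find $D_1\ge(2\pi)^{-d}\int\Theta/\Theta(0)$. The supremum over $\Theta$ gives $D_1\ge D$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $\LL$ be as in Section \ref{sec:model}, consider a local Hermitian discretization, and let $\PLP_d<\rho\le1$. There is $\epsilon>0$ such that the following statements hold for all large $N$.
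\begin{enumerate}[(i)]
\item For every choice of the Hermitian matrix $K$, at least $\epsilon N$ indices $k\le\rho N$ satisfy
\[
\|\LN S\psi_k-\lambda_kS\psi_k\|_M\ge\epsilon\lambda_k .
\]
\item For every $M$-orthonormal basis $\mathbf v_1,\dots,\mathbf v_N$, and in particular for the eigenvectors of $\LN$ in any order, at least $\epsilon N$ indices $k\le\rho N$ satisfy
\[
\min_{\gamma\in\C}\|S\psi_k-\gamma\mathbf v_k\|_M\ge\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that one of the two statements fails for every $\epsilon$. Then, along a subsequence, there are $\epsilon_N\to0$ and sets $I\subset\{1,\dots,n\}$ with $n-\#I\le\epsilon_NN$, on which the opposite inequality holds with $\epsilon_N$. We show that $\|Z\|_{\HS}^2=o(N)$, which contradicts Proposition \ref{prop:density}.

The entries of $Z$ are
\[
Z_{kl}=(Z\psi_l,\psi_k)=h^2(\lambda_l-\lambda_k)\langle S\psi_l,S\psi_k\rangle_M .
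\]
Since $\|Z\|\le c$, the rows and the columns with index outside $I$ contribute $O(\epsilon_NN)$ to $\|Z\|_{\HS}^2$. Since $S$ is bounded on $E_n$, we also have
\begin{equation}\label{eq:bessel}
\sum_{l\le n}|\langle S\psi_l,\mathbf u\rangle_M|^2\le c\|\mathbf u\|_M^2\qquad\text{for all }\mathbf u\in\C^N .
\end{equation}

In case (i), the self-adjointness of $\LN$ gives
\begin{equation}\label{eq:commutator}
Z_{kl}=h^2\big(\langle S\psi_l,\mathbf r_k\rangle_M-\langle\mathbf r_l,S\psi_k\rangle_M\big).
\end{equation}
For $k\in I$ we have $h^2\|\mathbf r_k\|_M\le\epsilon_N$. By \eqref{eq:bessel}, $\sum_{k,l\in I}|Z_{kl}|^2\le c\epsilon_N^2N$.

In case (ii), for $k\in I$ write $S\psi_k=\gamma_k\mathbf v_k+\mathbf e_k$, with $\|\mathbf e_k\|_M\le\epsilon_N$ and $|\gamma_k|\le c$. For distinct $k,l\in I$,
\[
\langle S\psi_l,S\psi_k\rangle_M=\langle S\psi_l,\mathbf e_k\rangle_M+\bar\gamma_k\langle\mathbf e_l,\mathbf v_k\rangle_M .
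\]
Since $Z_{kk}=0$ and $h^2|\lambda_l-\lambda_k|\le1$, the same bound follows from \eqref{eq:bessel} and Bessel's inequality.
\end{proof}

\begin{remark}
For a fixed sequence of matrices $K$, statement (i) remains true when $K$ is only asymptotically Hermitian. By this we mean that $N^{-2/d}(\LN-(\LN)^*)$, with adjoint and norm taken for $\langle\cdot,\cdot\rangle_M$, is the sum of a matrix of rank $o(N)$ and a matrix of norm $o(1)$. Indeed, \eqref{eq:commutator} then acquires a term of the same kind. All but $o(N)$ singular values of $Z$ are still $o(1)$, and $Z$ is bounded.
\end{remark}

\subsection{Finite difference schemes which reach the lattice packing density}
The grid consists of slightly overlapping pieces of the lattice dual to the best packing lattice, together with a thin refined layer along the boundary. The following statement is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:grid}
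Let $D>(2\pi)^{-d}|B_1|/\Plat_d$. For all small $h$ there are at most $D\vol(\Omega)h^{-d}$ nodes $x_i\in\Omega$ and weights $m_i>0$ such that
\begin{enumerate}[(a)]
\item $\big|\sum_im_iu(x_i)\overline{v(x_i)}-(u,v)\big|\le O(h^\infty)\|u\|\|v\|$, uniformly for $u,v\in E(h)$;
\item $\sum_{i:\,x_i\in B(x,h)}m_i\le ch^d$ for all $x\in\Omega$;
\item the number of pairs $(i,j)$ with $\dist(x_i,x_j)\le h\log^3(1/h)$ is $O(h^{-d}\log^{3d}(1/h))$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:scheme}
Let $\LL$ be as in Section \ref{sec:model} and let $0<\rho<\Plat_d$. There is a local discretization, defined for all large $N$, in which the unknowns are point values, $M$ is diagonal, and $K$ is real symmetric with $O(N\log^{3d}N)$ nonzero entries, such that
\[
\big|\lambda_k(\LN)-\lambda_k\big|+\|\mathbf r_k\|_M+\big|\langle S\psi_k,S\psi_l\rangle_M-\delta_{kl}\big|=O(N^{-\infty})
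\]
uniformly for $k,l\le\rho N$. Here the eigenvalues of $\LN$ are in nondecreasing order.
\end{theorem}
\begin{proof}
Choose $D$ as in Proposition \ref{prop:grid} and $0<\epsilon<1$ such that
\begin{equation}\label{eq:choice}
(1-\epsilon)^{d/2}(2\pi)^{-d}|B_1|>\rho D .
\end{equation}
Define $h$ by $N=D\vol(\Omega)h^{-d}$. Take the nodes of Proposition \ref{prop:grid}, and add arbitrary auxiliary nodes of weight $e^{-N}$ until there are $N$ of them. Properties (a) and (b) are preserved, by \eqref{eq:bernstein}. Put $\ell_i(u)=u(x_i)$ and $M=\mathrm{diag}(m_i)$. Conditions (L1)--(L3) hold.

Let $F\in C_c^\infty((-1,1))$ be a real function in the Gevrey class of order $2$, with $F(t)=1-t$ on $[0,1-\epsilon]$ and $0\le F\le\epsilon$ on $[1-\epsilon,1]$. Let $F_h$ be the kernel of $F(h^2\LL)$, which is real and symmetric. Put $b_{ij}=F_h(x_i,x_j)$ if neither node is auxiliary and $\dist(x_i,x_j)\le h\log^3(1/h)$, and $b_{ij}=0$ otherwise. Define
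\[
K_{ij}=h^{-2}\big(m_i\delta_{ij}-m_i\,b_{ij}\,m_j\big).
\]
The number of nonzero entries is bounded by (c).

Let $S_0$ be the restriction of $S$ to $E(h)$. The matrix of $S_0F(h^2\LL)S_0^*$ has entries $F_h(x_i,x_j)m_j$. We have $\sum_im_i\le c$, and the auxiliary weights are exponentially small. So Lemma \ref{lem:speed}, with $T=\log^3(1/h)$, gives
\[
\LN=h^{-2}\big(I-S_0F(h^2\LL)S_0^*\big)+O(h^\infty)
\]
in the operator norm of $\langle\cdot,\cdot\rangle_M$. By (a), $V=S_0(S_0^*S_0)^{-1/2}$ is an isometry with $\|V-S_0\|=O(h^\infty)$. Hence $\LN$ differs by $O(h^\infty)$ from the self-adjoint matrix
\[
h^{-2}\big(I-VF(h^2\LL)V^*\big).
\]
This matrix has the eigenpairs $(\lambda_k,V\psi_k)$ for $\lambda_k\le(1-\epsilon)h^{-2}$, and all its other eigenvalues are at least $(1-\epsilon)h^{-2}$. By \eqref{eq:weyl} and \eqref{eq:choice}, the first group contains every $k\le\rho N$ for large $N$. The eigenvalue estimate follows from the min-max principle, the residual estimate from $\|V-S_0\|=O(h^\infty)$, and the last estimate from (a).
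\end{proof}

\begin{corollary}\label{cor:main}
For every operator $\LL$ as in Section \ref{sec:model}, the supremum of the resolved fractions of its local Hermitian discretizations lies in $[\Plat_d,\PLP_d]$. It equals $1$ if and only if $d=1$. It equals $\pi^4/384$ for $d=8$ and $\pi^{12}/12!$ for $d=24$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:barrier} and \ref{thm:scheme} with Subsection \ref{ssec:packing}.
\end{proof}

With the result of \cite{OAI}, the value for $d=2$ is exactly $\pi/\sqrt{12}$.

\begin{corollary}\label{cor:grid}
If a local Hermitian discretization has resolved fraction $\PLP_d$, then $N^{-1}\sum_i\delta_{x_i}$ converges weakly to the normalized Riemannian measure. In particular, for a regular Sturm--Liouville problem $-(Pu')'+Qu=\lambda Wu$ with smooth coefficients and separated boundary conditions, the resolved fraction of such a discretization can be $1$ only if its nodes have asymptotic density proportional to $\sqrt{W/P}$.
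\end{corollary}
\begin{proof}
For every $\rho<\PLP_d$, the proof of Theorem \ref{thm:barrier}(i) gives $\|Z\|_{\HS}^2=o(N)$. Apply Proposition \ref{prop:density} and let $\rho\to\PLP_d$. We obtain
\[
\liminf N^{-1}\#\{i:x_i\in U\}\ge\vol(U)/\vol(\Omega)
\]
for every open $U$, which is weak convergence. In the Sturm--Liouville case $\PLP_1=1$, and the Riemannian measure has density $\sqrt{W/P}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
In dimension one, the combination of the Liouville grid with an increasing order proposed in \cite{B19} is the right one: local Hermitian schemes can resolve any fraction of the modes below $1$, and the Liouville distribution of the nodes is necessary to reach $1$. In higher dimensions the same class meets a barrier that depends neither on the coefficients nor on the shape of the domain. For $d=8,24$, and for $d=2$ by \cite{OAI}, point values with a diagonal mass matrix already come arbitrarily close to it. In these dimensions cell averages, derivative unknowns and banded mass matrices cannot improve the fraction.

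We have not determined the best fraction when $\Plat_d<\PLP_d$. The most relevant case is $d=3$, where body-centered cubic grids approach $0.7404\ldots$ and our upper bound is $0.7798$. Moreover, the proof of Theorem \ref{thm:barrier} uses compactness and gives no explicit value of $\epsilon$. Finally, the stencil in Theorem \ref{thm:scheme} is defined through the kernel of a function of $\LL$, and we have not studied the cost of computing it.

\appendix
\section{Proof of Proposition \ref{prop:grid}}\label{app}
Fix $0<\epsilon\le1/10$. Let $\Gamma^*$ be a lattice that attains $\Plat_d$, and let
\[
\Gamma=\{y:\ y\cdot\xi\in2\pi\Z\text{ for all }\xi\in\Gamma^*\},\qquad|\Gamma|=(2\pi)^d\Plat_d/|B_1| .
\]
The nonzero vectors of $\Gamma^*$ have length at least $2$. The Poisson summation formula gives
\begin{equation}\label{eq:poisson}
t^d|\Gamma|\sum_{y\in t\Gamma}f(y)=\int_{\R^d}f\qquad\text{for }f\in\Sch_{B_{2/t}} .
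\end{equation}
We take $t=h/(1+4\epsilon)$.

Split $\Omega$ into finitely many small pieces with boundaries of measure zero, and enlarge each piece slightly. In this way we obtain charts $O_\alpha\subset\tilde\Omega$ in which
\[
(1+\epsilon)^{-1}|\xi|\le|\xi|_{\mathfrak g}\le(1+\epsilon)|\xi|,
\]
and functions $0\le\chi_\alpha\in C_c^\infty(O_\alpha)$ with
\[
\sum_\alpha\chi_\alpha=1\ \text{ on }\Omega,\qquad\sum_\alpha\vol(\supp\chi_\alpha)\le(1+\epsilon)\vol(\Omega).
\]
Let $0\le\vartheta\le1$ be a smooth cutoff, with derivatives of order $j$ bounded by $c_jh^{-j/2}$. We require that $\vartheta=0$ outside $\Omega$ and within distance $h^{1/2}$ of $\partial\Omega$, and that $\vartheta=1$ at the points of $\Omega$ at distance at least $2h^{1/2}$ from $\partial\Omega$. If the boundary is empty, $\vartheta\equiv1$. We discretize the measures $\chi_\alpha\vartheta\,dx$ and $(1-\vartheta)\,dx$ separately. Let $u,v\in E(h)$ have norm $1$. All the estimates below are uniform in $u$ and $v$.

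\medskip\noindent\emph{The interior.}
In the chart $O_\alpha$ put $\varpi_\alpha=\chi_\alpha\vartheta\sqrt{\det\mathfrak g}$. The nodes are the points $y\in t\Gamma$ with $\varpi_\alpha(y)>0$, and their weights are $t^d|\Gamma|\varpi_\alpha(y)$. Since the supports are compact, the total number of these nodes is at most
\begin{equation}\label{eq:count}
(1+o(1))(1+4\epsilon)^d(1+\epsilon)^{d+1}\,|\Gamma|^{-1}\vol(\Omega)\,h^{-d}.
\end{equation}

Say that a family of functions $f=f_h$ on $\R^d$ has \emph{band} $b$ if $\|f\|_\infty\le ch^{-c}$ and there are $f^\flat\in\Sch_{B_{b/h}}$ with
\[
\sup_y(1+|y|)^{d+1}|f(y)-f^\flat(y)|=O(h^\infty).
\]
Bands are unchanged by complex conjugation, and they add under multiplication. The function $\varpi_\alpha$ has band $\epsilon$. Indeed, it is supported in a fixed compact set, and repeated integration by parts shows that its Fourier transform, together with every derivative, is $O((h^{1/2}|\xi|)^{-j})$ for all $j$.

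Let $\varphi\in C_c^\infty((-1,(1+\epsilon)^2))$ equal $1$ on $[0,1]$. Extend $u$ by zero to $\tilde\Omega$ and put $\tilde u=\varphi(h^2\tilde\LL)u$. Since $u=\varphi(h^2\LL)u$, Lemma \ref{lem:speed} with $T=h^{-1/2}/2$ gives $u=\tilde u+O(h^\infty)$ uniformly on $\supp\vartheta$.

By the semiclassical functional calculus (\cite[Chapter 8]{DS}, \cite[Chapter 14]{Zw}), $\varphi(h^2\tilde\LL)$ is a semiclassical pseudodifferential operator whose full symbol is negligible outside $\{|\xi|_{\mathfrak g}^2\in\supp\varphi\}$. In the chart $O_\alpha$ this set lies in $\{|\xi|\le(1+\epsilon)^2\}$. Let $\chi'_\alpha\in C_c^\infty(O_\alpha)$ equal $1$ on $\supp\chi_\alpha$, and let $\beta\in C_c^\infty(B_{(1+\epsilon)^3})$ equal $1$ near $\{|\xi|\le(1+\epsilon)^2\}$. Then
\[
(I-\beta(-ih\nabla))\,\chi'_\alpha\,\varphi(h^2\tilde\LL)=O(h^\infty)\qquad\text{from }L^2(\tilde\Omega)\text{ to }\Sch .
\]
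Thus $\chi'_\alpha\tilde u$ has band $(1+\epsilon)^3$, and so does $\chi'_\alpha\tilde v$. The product $\varpi_\alpha\tilde u\,\overline{\tilde v}$ has band $2(1+\epsilon)^3+\epsilon<2(1+4\epsilon)$. By \eqref{eq:poisson}, the interior nodes integrate $u\bar v$ against $\vartheta\,dx$ with error $O(h^\infty)$.

\medskip\noindent\emph{The boundary layer.}
Put $\eta=1/(8d)$. Using uniform grids in finitely many boundary charts, split the set $\{x\in\Omega:\dist(x,\partial\Omega)\le2h^{1/2}\}$ into $O(h^{1/2-d(1+\eta)})$ measurable cells. Each cell lies in its own closed coordinate cube of side $h^{1+\eta}$ contained in $\Omega$.

Tchakaloff's theorem \cite{BT} states that a finite positive measure on a cube has the same integrals of polynomials of degree at most $j$ as a positive combination of at most $\binom{j+d}{d}$ point masses in the cube. We apply it to $(1-\vartheta)\,dx$ on each cell, with degree $\lceil\log(1/h)\rceil$. By Taylor's formula and \eqref{eq:bernstein}, for every fixed $j$ and small $h$, the total error in the integral of $u\bar v$ is at most
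\[
c_j\,h^{j(1+\eta)}h^{-j-d}=c_jh^{j\eta-d}.
\]
It is therefore $O(h^\infty)$, and (a) is proved.

\medskip\noindent\emph{The remaining properties.}
The boundary layer has $O(h^{3/8-d}\log^d(1/h))=o(h^{-d})$ nodes. By \eqref{eq:count}, the total number of nodes is at most $D\vol(\Omega)h^{-d}$ if $\epsilon$ and $h$ are small.

A ball of radius $h$ contains $O(1)$ interior nodes, each of weight $O(h^d)$. The weights attached to a boundary cell add up to at most its volume. This gives (b).

A ball of radius $h\log^3(1/h)$ contains $O(\log^{3d}(1/h))$ interior nodes and $O(h^{-1/8}\log^{4d}(1/h))$ nodes in all. The pairs in (c) made of two interior nodes therefore number $O(h^{-d}\log^{3d}(1/h))$. Those that involve a node of the boundary layer number $O(h^{1/4-d}\log^{5d}(1/h))$. This gives (c). \qed

\end{document}
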